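# Does the order of rewards really matter for the Stochastic Gradient Bandit?

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Stochastic Gradient Bandit* (SGB) policy is sensitive to the order of its rewards, while standard policies only use each arm's empirical distribution. We ask whether order alone can change which arm SGB learns. We leave the best arm untouched, and let the other arms adaptively permute their own i.i.d. rewards within a window of $w(n)$ places at the $n$-th pull. UCB keeps logarithmic regret for every sublinear window. For two Rademacher arms, we prove that SGB shares this robustness below an explicit learning rate $\eta_c\approx\Delta$, which matches the regret threshold of Baudry et al. [1]. Above $\eta_c$, a window of order $\log n$ can cause *linear* regret, whereas no window $o(\log n)$ can prevent convergence. With three or more arms, no learning rate is safe: using a logarithmic window, two sub-optimal arms can make SGB pull the *best* arm only $\mathcal O(\log T)$ times.

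## 1 Introduction

In a $K$-armed bandit, each arm $k$ holds an independent stream $X_{k,1},X_{k,2},\dots$ of i.i.d. draws from a distribution $\nu_k$ on $[-1,1]$ with mean $\mu_k$. At time $t$ the learner selects an arm $A_t$ and receives a reward $r_t$, which is normally the next draw of that arm. We assume that arm 1 is the unique best arm, and set $\Delta_k=\mu_1-\mu_k$ and $\Delta=\min_{k\ge2}\Delta_k$. Writing $N_k(T)$ for the number of pulls of arm $k$ up to time $T$, the regret is
$$\mathcal R_T=\sum_{k=2}^K\Delta_k\,\mathbb E[N_k(T)].$$

**Notation** For a process $Y$, we write $\mathrm dY_t=Y_{t+1}-Y_t$. The expectation $\mathbb E_t$ is conditional on everything revealed before $A_t$ is drawn. The Rademacher distribution $\mathrm{Rad}(\mu)$ is the law on $\{-1,1\}$ with mean $\mu$, always taken in $(-1,1)$. Constants $c,C>0$ may depend on the instance and on the learning rate, and may change from line to line.

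### 1.1 Motivation and related work

With i.i.d. rewards, SGB converges almost surely to the best arm for every constant learning rate $\eta$ [2, 3]. Its regret is more delicate. For two arms, Baudry et al. [1] show that it is logarithmic for $\eta$ below approximately $\Delta$, and can be polynomial above. For $K$ arms, logarithmic bounds are known for equal gaps [1] and for rates of order $1/K$ [6]. Lattimore obtains polylogarithmic regret with a horizon-dependent rate [4, 5].

Baudry et al. single out order dependence as the feature that separates SGB from UCB or Thompson Sampling [1, Appendix A.3]. Their Lemmas 8 and 10 even identify the most favorable order for a list of rewards when all other arms pay zero. There, order is a technical obstacle in one proof. Here we ask whether it can overturn the guarantees above. To our knowledge, this has not been studied.

Several works are close in spirit. Reordering a dataset is known to disrupt supervised SGD in practice [7], and the role of non-commuting gradient fields is studied in [8]. Corruption models for bandits [9, 10] change the values of the rewards, while we only permute them. Braverman et al. [11] show that strategic arms which withhold rewards can collude against policies designed for adversarial bandits. Our construction for $K\ge3$ is also a collusion, but every reward is delivered, and the mechanism comes from the softmax parametrization. Our proofs use inverse-probability potentials as in [1, 5, 12], and exponential drift arguments as in [13].

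### 1.2 SGB under reordered rewards

SGB samples $A_t$ with probabilities $p_{k,t}\propto e^{\theta_{k,t}}$, where $\theta_{k,1}=0$ and
$$\mathrm d\theta_{k,t}=\eta\, r_t\,\big(\mathbb 1(A_t=k)-p_{k,t}\big).\tag{1}$$
The parameters sum to zero, so $p_{k,t}\le e^{\theta_{k,t}}$.

**Definition 1** (Reordering). *Let $w:\mathbb N\to\mathbb N$ be non-decreasing, with $w(0)=0$. Under a reordering with window $w$, arm 1 delivers its stream in order. The $n$-th pull of an arm $k\ge2$ delivers $X_{k,\sigma_k(n)}$, where the indices $\sigma_k(n)$ are distinct and $|\sigma_k(n)-n|\le w(n)$.*

*The indices are chosen by a possibly randomized scheduler, which knows the instance, $\eta$ and the history. It sees the draws $X_{k,i}$, $i\le n+w(n)$, once arm $k\ge2$ is selected for the $n$-th time.*

We call a window *logarithmic* if $w(n)=\lceil C\log(n+1)\rceil$ for some $C$. Any two sets $I,J\subset[n+w(n)]$ of size $n$ satisfy
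$$\Big|\sum_{i\in I}X_{k,i}-\sum_{i\in J}X_{k,i}\Big|\le2w(n).\tag{2}$$
Thus a logarithmic window moves an empirical mean by $\mathcal O(\log n/n)$, far less than its sampling error.

**UCB is unaffected** Suppose that UCB [14] selects an arm $k\ge2$ that has been pulled $n$ times. By (2), one of four events holds:

- the index of arm 1 is below $\mu_1$;
- the average of $X_{k,1},\dots,X_{k,n}$ is at least $\mu_k+\Delta_k/3$;
- $2w(n)/n\ge\Delta_k/3$;
- the exploration bonus of arm $k$ is at least $\Delta_k/3$.

If $w(n)=o(n)$, the first three account for finitely many pulls in expectation, and the last for $\mathcal O(\log T)$ pulls.

### 1.3 Outline and contributions

Section 2 treats two arms. We prove a regret bound that holds for every reordering when $\eta<\eta_c$ (Thm. 1). For $\eta>\eta_c$, we show that a logarithmic window can defeat SGB (Thm. 2), and that a window $o(\log n)$ cannot (Thm. 3). Section 3 shows that the safe regime disappears for $K\ge3$ (Thm. 4). Table 1 summarizes these results.

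| | $w(n)=o(\log n)$ | $C\log(n+1)\le w(n)=o(n)$ |
|---|---|---|
| $K=2$, $\eta<\eta_c$ | **Logarithmic** regret (Thm. 1) | **Logarithmic** regret (Thm. 1) |
| $K=2$, $\eta>\eta_c$ | $p_{1,t}\to1$ a.s. (Thm. 3) | **Linear** regret (Thm. 2) |
| $K\ge3$ | Open | **Linear** regret (Thm. 4) |

Table 1: SGB under the worst reordering, for Rademacher arms with $\mu_1\le2/3$, $\eta\le2/5$ and $C$ large.

## 2 Characterizing the effect of order for two-armed bandits

For $K=2$ we write $h=2\eta$, $x_t=\theta_{2,t}-\theta_{1,t}$, $p_t=p_{2,t}$ and $q_t=1-p_t$. Then $e^{x_t}=p_t/q_t$ and $\mathrm dx_t=hr_t(\mathbb 1(A_t=2)-p_t)$. Since $|e^u-1|\le(e^h-1)|u|/h$ for $|u|\le h$, any rewards in $[-1,1]$ satisfy
$$\mathbb E_t|\mathrm dx_t|\le2hp_tq_t,\qquad\mathbb E_t|\mathrm de^{x_t}|\le2(e^h-1)p_t^2,\qquad\mathbb E_t|\mathrm de^{-x_t}|\le2(e^h-1)q_t^2.\tag{3}$$

Let $\phi(u)=e^u-1-u$ and $\Psi(u)=\mathbb E[\phi(-uX_{1,1})]$. If $\nu_1$ is Rademacher, then $\Psi(u)=\cosh u-1-\mu_1(\sinh u-u)$, and $\Psi(u)/u$ increases strictly from $0$ to $\infty$. We define the *critical rate* $\eta_c>0$ by
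$$\Psi(2\eta_c)=2\eta_c\Delta.$$
It satisfies $\eta_c=\Delta+\mathcal O(\Delta^2)$. When $\mu_2=0$ it equals $\frac12\log\frac{1+\Delta}{1-\Delta}$, which is exactly the threshold in [1, Thm. 2].

The analysis rests on a potential which, to first order, gives the same weight to every reward of arm 2.

**Lemma 1.** *Let $F(x)=(x+e^x)/h$. However the rewards of arm 2 are chosen,*
$$\mathbb E_t\big[\mathrm dF(x_t)-(r_t-\mu_2)\mathbb 1(A_t=2)\big]=p_t\Big(-\Delta+\frac{\Psi(hp_t)}h+\frac{p_t}{hq_t}\mathbb E_t[\phi(hr_tq_t)\mid A_t=2]\Big).\tag{4}$$

*Proof.* We drop the time index. If $A=2$, then $\mathrm dF=rq+\frac p{hq}(e^{hrq}-1)=r+\frac p{hq}\phi(hrq)$. If $A=1$, then $q\,\mathrm dF=-rpq+\frac ph(e^{-hrp}-1)=-rp+\frac ph\phi(-hrp)$. Averaging the two cases gives (4). $\square$

### 2.1 Regret analysis for $\eta<\eta_c$

**Theorem 1** (Logarithmic regret for every order). *Let $K=2$ and $\kappa=\Delta-\phi(2\eta)/(2\eta)$. If $\nu_1$ is Rademacher and $\eta\le2/5$, one may instead take $\kappa=\Delta-\Psi(2\eta)/(2\eta)$, which is positive exactly when $\eta<\eta_c$. If $\kappa>0$, then under every reordering with window $w$,*
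$$\mathcal R_T\le\frac{2\Delta}\kappa\left(\frac{1+\log\big(1+2(e^{2\eta}-1)T\big)}{2\eta}+\frac2\kappa+\sup_{n\ge0}\Big(2w(n)-\frac{\kappa n}4\Big)\right).$$

*Proof.* We first show that (4) is at most $-\kappa p_t$. We have $\phi(hu)\le u^2\phi(h)$ for $|u|\le1$. Hence, for any $|r|\le1$,
$$\Psi(hp)+\tfrac pq\phi(hrq)\le\Psi(hp)+pq\,\phi(h)\le(p^2+pq)\phi(h)\le\phi(h).$$
This settles the first choice of $\kappa$.

For Rademacher $\nu_1$ and $u\in[0,h]$, we have $\Psi'(u)\ge1-e^{-u}\ge u(1-e^{-h})/h$. Therefore
$$\Psi(h)-\Psi(hp)\ge\tfrac12h(1-e^{-h})(1-p^2)\ge h(1-e^{-h})\,pq\ge pq\,\phi(h).$$
The last step holds for $h\le4/5$, since $(1-e^{-h})/h$ decreases, $\phi(h)/h^2$ increases, and their values at $4/5$ are $0.688\ldots$ and $0.664\ldots$. This settles the second choice.

Let $M_T=\sum_{t\le T}(r_t-\mu_2)\mathbb 1(A_t=2)$. We sum (4) over $t$ and use $F(x)\ge x/h$, Jensen's inequality and (3):
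$$\kappa\,\mathbb E[N_2(T)]\le\mathbb E[M_T]+\frac{1+\mathbb E[-x_{T+1}]}h\le\mathbb E[M_T]+\frac{1+\log(1+2(e^h-1)T)}h.$$
By (2),
$$M_T\le\frac\kappa2N_2(T)+\sup_{n\ge0}\sum_{i\le n}\Big(X_{2,i}-\mu_2-\frac\kappa4\Big)+\sup_{n\ge0}\Big(2w(n)-\frac{\kappa n}4\Big).$$
By Hoeffding's lemma and Ville's inequality, the first supremum exceeds $a$ with probability at most $e^{-\kappa a/2}$. Its mean is thus at most $2/\kappa$, and the result follows. $\square$

**Comparison with existing results** The condition $\phi(2\eta)/(2\eta)<\Delta$ is the hypothesis of [1, Thm. 1]. On that whole range, logarithmic regret therefore survives every sublinear window, with a leading constant larger by a factor $2\Delta/\kappa$. The proof uses nothing about arm 2 beyond an upper bound on its partial sums.

### 2.2 Linear regret for $\eta>\eta_c$

Our lower bounds involve the quantity $m_\eta=\frac{1-e^{-2\eta}}{2\eta}$. The condition $\mu_1<m_\eta$ holds whenever $\eta\le1-\mu_1$, and for every $\eta$ when $\mu_1\le0$.

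**Theorem 2** (A logarithmic window suffices). *Consider two Rademacher arms and $\eta>\eta_c$. For every $\varepsilon>0$, there is a reordering with a logarithmic window under which $\limsup_tp_{2,t}\ge1-\varepsilon$ with probability at least $1-\varepsilon$. If $\mu_1<m_\eta$, it can be chosen so that moreover*
$$\mathcal R_T\ge(1-\varepsilon)\Delta T\quad\text{for all large }T.$$

*Proof sketch.* Arm 2 pays $+1$ whenever $x_t\le L$, for a large constant $L$, and so runs ahead of its stream. It repays this debt with $-1$ rewards while $x_t>L$. For $\eta>\eta_c$ the right-hand side of (4) is positive when $p_t$ is near 1, and this keeps the debt logarithmic. Appendix B gives the full proof. $\square$

**Theorem 3** (A logarithmic window is necessary). *Consider two Rademacher arms and any $\eta>0$. Under every reordering with window $w(n)=o(\log n)$, $p_{1,t}\to1$ almost surely.*

*Proof sketch.* Up to time $T^2$, the scheduler can offset only $o(\log T)$ draws. A run of luck of probability $T^{-o(1)}$ overwhelms it for good, and SGB gets polynomially many chances at such a run. Appendix C gives the full proof. $\square$

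**Why the thresholds coincide** While arm 2 leads, $e^{x_t}$ behaves like its capital. A pull of arm 2 adds about $hr_t$. A pull of arm 1, which occurs at rate about $e^{-x_t}$, multiplies it by about $e^{-hr_t}$. The logarithm of the capital always drifts down, but the capital itself has drift about $\Psi(h)-h\Delta$.

In i.i.d. order, a positive drift only shows up on rare trajectories, which produces the polynomial regret of [1]. A scheduler can set part of the capital aside by holding back $+1$ rewards. As in fractional betting [15], this turns a gain in expectation into a gain on typical trajectories.

## 3 Results for $K>2$ arms

**Theorem 4** (No safe learning rate). *Let $K\ge3$, let arms 2 and 3 be Rademacher, and let $\eta>0$ satisfy $\mu_1<m_\eta$. For every $\varepsilon>0$, there is a reordering of arms 2 and 3 alone, with a logarithmic window, such that with probability at least $1-\varepsilon$,*
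$$N_k(T)=\mathcal O(\log T)\quad\text{for all }k\notin\{2,3\}.$$
*In particular, $\liminf_T\mathcal R_T/T\ge(1-\varepsilon)\min(\Delta_2,\Delta_3)$.*

*Proof sketch.* Let $z=\theta_2-\theta_3$ and $g(z)=1/(2\cosh(z/2))$. For $k\notin\{2,3\}$,
$$p_k=(p_2+p_3)\,e^{\theta_k-(\theta_2+\theta_3)/2}\,g(z),\qquad\mathbb E_t[\mathrm d\theta_{k,t}]=\eta\,p_{k,t}\big(\mu_k-\mathbb E_t[r_t]\big).\tag{5}$$
When the pair dominates, SGB therefore compares $\mu_1$ with a *$g$-weighted* average of the pair's rewards. The pair controls $z$, and hence the weights. It delivers mostly $+1$ while $|z|$ is moderate. Each arm then delivers its leftover rewards while it is far ahead of its partner, where $g$ is negligible. The weighted average exceeds $\mu_1$, so SGB discards arm 1. Appendix D gives the full proof. $\square$

**Discussion** For any $\Delta\in(0,1)$, take $\nu_1=\mathrm{Rad}(0)$ and $\nu_2=\dots=\nu_K=\mathrm{Rad}(-\Delta)$. In i.i.d. order, small learning rates give logarithmic regret [1, Thm. 4]. Theorem 4 applies to this instance for **every** $\eta>0$. Hence no analysis that only uses concentration of the sub-optimal arms' empirical distributions can prove sublinear regret for $K\ge3$. For $K=2$, Theorem 1 is such an analysis.

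## 4 Conclusion

For two arms, the critical learning rate also marks the point where the order of rewards starts to decide which arm SGB learns. For three or more arms, order can decide it at every learning rate.

Our constructions use Rademacher rewards and an adaptive scheduler, and their constants are large. We do not settle the case $\eta=\eta_c$, the smallest harmful window for $K\ge3$, or whether a permutation fixed in advance can have the same effect.

## References

[1] D. Baudry, E. Johnson, S. Vary, C. Pike-Burke, P. Rebeschini. Does stochastic gradient really succeed for bandits? NeurIPS, 2025.

[2] J. Mei et al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. NeurIPS, 2024.

[3] S. Robertson et al. REINFORCE converges to optimal policies with any learning rate. NeurIPS, 2025.

[4] T. Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219, 2026.

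[5] T. Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.

[6] Y. Jia, D. Ouyang. Convergence and regret of the policy gradient for multi-armed bandits in diffusion environment. arXiv:2607.29593, 2026.

[7] I. Shumailov et al. Manipulating SGD with data ordering attacks. NeurIPS, 2021.

[8] Z. Li, T. Wang, J. D. Lee, S. Arora. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. NeurIPS, 2022.

[9] T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.

[10] K.-S. Jun, L. Li, Y. Ma, X. Zhu. Adversarial attacks on stochastic bandits. NeurIPS, 2018.

[11] M. Braverman, J. Mao, J. Schneider, S. M. Weinberg. Multi-armed bandit problems with strategic arms. COLT, 2019.

[12] N. Walton, D. Denisov. Regret analysis of a Markov policy gradient algorithm for multiarm bandits. Mathematics of Operations Research, 2023.

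[13] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. Advances in Applied Probability, 1982.

[14] P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. Machine Learning, 2002.

[15] J. L. Kelly. A new interpretation of information rate. Bell System Technical Journal, 1956.

## A Supporting results

**Lemma 2.** *Suppose that $|\xi|\le b$, $\mathbb E|\xi|\le ba$ and $\mathbb E\xi\le-ca$. Then $\mathbb Ee^{\lambda\xi}\le1-\lambda ca/2$ for $0<\lambda\le\min\{1/b,\,c/(2b^2)\}$.*

*Proof.* Use $e^u\le1+u+u^2$ for $|u|\le1$, and $\mathbb E\xi^2\le b^2a$. $\square$

**Lemma 3.** *For any rewards in $[-1,1]$ and any $k$, almost surely $\theta_{k,t}\ge-3\log t$ for all large $t$.*

*Proof.* As in (3), $\mathbb E_t|\mathrm de^{-\theta_{k,t}}|\le2(e^\eta-1)p_{k,t}e^{-\theta_{k,t}}\le2(e^\eta-1)$. Hence $\mathbb Ee^{-\theta_{k,t}}\le Ct$. Markov's inequality and the Borel–Cantelli lemma conclude. $\square$

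We build reorderings from *plans*. A plan for a set of sub-optimal Rademacher arms freely chooses a reward in $\{-1,1\}$ at each of their pulls. At the $n$-th pull of arm $k$ it reveals $X_{k,n}$. It may use the history, the draws revealed so far, and independent randomness.

The *balance* $S_k(n)$ is the sum of the first $n$ rewards paid by arm $k$, minus $\sum_{i\le n}X_{k,i}$. Its conditional expected increment at time $t$ is $\mathbb E_t[(r_t-\mu_k)\mathbb 1(A_t=k)]$.

**Lemma 4** (From plans to reorderings). *Given a plan, let $E$ be the event that each of its arms is pulled infinitely often and has balance $\mathcal O(\log n)$. For every $\varepsilon>0$, there is a reordering of these arms with a logarithmic window that pays the planned rewards forever on $E$, outside an event of probability $\varepsilon$.*

*Proof.* Fix an arm. Let $\sigma(n)$ be the smallest unused index whose draw equals the $n$-th planned reward, and let $u(n)\le n$ be the smallest unused index before the $n$-th pull. By counting, the interval $(\min\{n,\sigma(n)\},\max\{n,\sigma(n)\}]$ contains exactly $|S(n)|/2$ draws equal to that reward.

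By Hoeffding's inequality and Borel–Cantelli, the following holds almost surely for all large $n$. Every interval of length $\ell\ge C\log n$ that starts at $n+1$ or ends at $n$ contains at least $c\ell$ draws of each sign. Hence $|\sigma(n)-n|=\mathcal O(\log n)$ on $E$.

On $E$ both signs are requested infinitely often, so $\sigma$ is a bijection. Thus $u(n)=\min_{j\ge n}\sigma(j)=n-\mathcal O(\log n)$. We can therefore choose a logarithmic window such that, on $E$ and outside an event of probability $\varepsilon$, all the arms satisfy
$$\sigma(n)\le n+w(n)\quad\text{and}\quad u(n)>n-w(n)\qquad\text{for all }n.$$

The scheduler can check both conditions. It follows the plan until one fails, and from then on delivers index $u(n)$. This respects the window, because $n-u(n)$ grows by at most one per pull before the switch and never grows after it. $\square$

## B Proof of Theorem 2

Let $S_t$ be the balance of arm 2 before round $t$, and let $L>0$ be large. The plan has three cases:

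1. If $x_t\le L$, pay $+1$.
2. If $x_t>L$ and $S_t>0$, pay $-1$.
3. Otherwise, pay the current draw.

The balance is an even integer and decreases only when positive, so $S_t\ge0$.

**Step 1: SGB does not converge.** In case 1, $\mathbb E_t\mathrm dx_t=hp_tq_t(1-\mu_1)\ge0$. If $x_t$ stayed below $L$ from some time on, the submartingale convergence theorem would give it a finite limit. This is impossible, as $|\mathrm dx_t|\ge h\min(p_t,q_t)$. So $p_t>1-e^{-L}$ infinitely often, and arm 2 is pulled infinitely often.

**Step 2: a potential that outgrows the balance.** Let $c_0=\Psi(h)/h-\Delta$, which is positive since $\eta>\eta_c$. By (4), $\phi\ge0$ and the convexity of $\Psi$,
$$\mathbb E_t\,\mathrm d\big(F(x_t)-S_t\big)\ge p_t\big(c_0-q_t\Psi'(h)\big).$$
Set $G_0(x)=F(x)+ax$ with $a=\Psi'(h)/(h(1-\mu_1))$. In case 1, the drift of $ax_t$ cancels the negative term. In the other cases, $q_t\le e^{-L}$ and $\mathbb E_t\mathrm dx_t\ge-2hp_tq_t$. So for $L$ large, in all cases,
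$$\mathbb E_t\,\mathrm d\big(S_t-G_0(x_t)\big)\le-c_0p_t/2.$$

**Step 3: the balance is logarithmic.** Let $\chi$ equal 1 on $(-\infty,L]$, then decrease with slope $-\delta$ until it reaches 0, and vanish afterwards. The function $G(x)=\int_0^x\chi G_0'$ is Lipschitz, bounded above, and non-negative on $[0,\infty)$. Since $G_0'>0$,
$$|\mathrm dG(x_t)-\chi(x_t)\,\mathrm dG_0(x_t)|\le\delta h\,|\mathrm dG_0(x_t)|.$$
Moreover, $\mathbb E_t|\mathrm dG_0(x_t)|\le Cp_t$ by (3).

Let $U_t=S_t-G(x_t)$. In case 1 we have $\chi(x_t)=1$, and in case 2 we have $\mathbb E_t\mathrm dS_t=-(1+\mu_2)p_t$. In both cases, for $\delta$ small,
$$\mathbb E_t\mathrm dU_t\le-p_t\Big(\chi(x_t)\frac{c_0}2+(1-\chi(x_t))(1+\mu_2)-C\delta h\Big)\le-cp_t.$$
In case 3 we have $U_t\le0$. In every case $|\mathrm dU_t|\le C$ and $\mathbb E_t|\mathrm dU_t|\le Cp_t$. Using Lemma 2 in cases 1 and 2, we obtain $\lambda>0$ such that always
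$$\mathbb E_te^{\lambda U_{t+1}}\le e^{\lambda U_t}+Cp_t.$$
We stop at the $n$-th pull of arm 2 and apply Fatou's lemma. As $G$ is bounded above, this gives $\mathbb Ee^{\lambda S_2(n)}\le Cn$. By Borel–Cantelli, $S_2(n)=\mathcal O(\log n)$ almost surely. Lemma 4 and Step 1 give the first claim.

**Step 4: the regret.** Assume $\mu_1<m_\eta$. In case 1,
$$\mathbb E_t\mathrm de^{-x_t}=q_tf(p_t),\qquad f(p)=e^{-h(1-p)}-1+\frac{1-p}p\,\mathbb E\big[e^{hpX_{1,1}}-1\big].$$
The function $f$ extends smoothly to $[0,1]$, with $f(0)=-c_1$ and $c_1=h(m_\eta-\mu_1)>0$. So $f(p)\le-c_1+C_1p$ for some $C_1>0$. Define
$$H(x)=e^{-x}+\frac{C_1}{h(1-\mu_1)}\max\{L+h-x,\,0\}.$$
In case 1, $\mathbb E_t\mathrm dH(x_t)\le-c_1q_t$. Otherwise $q_t\le e^{-L}$, and $\mathbb E_t\mathrm dH(x_t)\le C_2q_t$ by (3), with $C_2$ independent of $L$. Summing over $t$,
$$c_1\mathbb E[N_1(T)]\le H(0)+(c_1+C_2)e^{-L}T.$$
For $L$ large, the plan thus satisfies $\mathbb E[N_1(T)]\le\varepsilon T/2$ for all large $T$. Applying Lemma 4 with $\varepsilon/2$ completes the proof. $\square$

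## C Proof of Theorem 3

The draw $\widetilde X_n=X_{2,n+w(n)}$ is unseen before the $n$-th pull of arm 2. In this appendix, $S_t$ is the total paid by arm 2 before round $t$, minus the corresponding sum of the $\widetilde X_n$. By (2), $|S_t|\le2w(N_2(t-1))$.

Fix a large $T$ and set $B=w(2T^2)+\sqrt{\log T}$. Then $B\to\infty$, $B=o(\log T)$, and $|S_t|\le2B$ up to time $T^2$. All $o(1)$ terms refer to $T\to\infty$.

**Step 1: a trap.** *If $x_\tau\le-(2+4h)B$ at a stopping time $\tau\le T^2$, then $p_t\to0$ with conditional probability $1-o(1)$.*

We have $\mathbb E_t\mathrm d(x_t-hS_t)=hp_t(\mu_2-\mathbb E_tr_t)\le hp_t(2p_t-\Delta)$. Let $\beta=h\Delta/4$ and $Y_t=x_t-hS_t+\beta N_2(t-1)$. By Lemma 2, for some $\lambda>0$, $e^{\lambda Y_t}$ is a supermartingale until $p_t$ first exceeds $\Delta/4$. So with probability at least $1-e^{-\lambda B}$, we have $Y_t\le Y_\tau+B$ up to and including that time.

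On this event, writing $n=N_2(t-1)$ and $n_\tau=N_2(\tau-1)$,
$$x_t\le x_\tau+(1+2h)B+2hw(n)-\beta(n-n_\tau).\tag{6}$$
For $n\le2T^2$ we have $w(n)\le B$. For larger $n$, and $T$ large, we have $2hw(n)\le\beta n/2\le\beta(n-n_\tau)$. Hence $x_t\le-B$, so $p_t$ never exceeds $\Delta/4$.

If $n\to\infty$, then (6) gives $p_t\to0$. Otherwise $\sum_tp_t<\infty$ by the conditional Borel–Cantelli lemma, with the same conclusion.

**Step 2: returning.** *From $e^x\le T^{5/4}$, the process reaches $\{x\le B\}$ within $T^{3/2}$ rounds with probability $1-\mathcal O(T^{-\gamma/4})$, for some $\gamma\in(0,1)$, provided these rounds precede $T^2$.*

Choose $\gamma\in(0,1)$ with $\gamma\eta<\eta_c$. While $x_t>B$, let $W_t=e^{x_t}-hS_t=(1+o(1))e^{x_t}$. A pull of arm 2 adds $h\widetilde X+o(1)$ to $W_t$. A pull of arm 1 multiplies it by $e^{-hr_t}+o(1)$. Since $q_tW_t=1+o(1)$,
$$\mathbb E_t\,\mathrm d(W_t^\gamma)=W_t^{\gamma-1}\big(\Psi(\gamma h)-\gamma h\Delta+o(1)\big)\le-cW_t^{\gamma-1}.$$
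Stop when $x_t\le B$, when $W_t\ge T^{3/2}$, or after $T^{3/2}$ rounds. By optional stopping, the second exit has probability $\mathcal O(T^{-\gamma/4})$, and the expected duration is
$$\mathcal O\big(T^{5\gamma/4}\,T^{3(1-\gamma)/2}\big)=\mathcal O\big(T^{3/2-\gamma/4}\big).$$
Markov's inequality bounds the probability of the third exit.

**Step 3: a lucky run.** *From $x\le B$, the process reaches the trap within $e^{CB}$ rounds with probability at least $e^{-CB}$, provided these rounds precede $T^2$.*

Let $\zeta=\min(h/8,1/2)$. A *waiting stage* waits for a pull of the less likely arm, of current probability $s\le1/2$, for at most $\lceil\zeta/(2hs)\rceil$ rounds. At $x=0$ we wait for arm 2.

By induction, before the last round of the stage $x$ has moved by at most $\zeta$. So the awaited arm has probability in $[s/2,2s]$, and the other arm has probability at least $1/4$. The awaited pull therefore occurs with probability at least $1-e^{-\zeta/(4h)}$, and it moves $x$ by at least $h/4$.

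Call the stage *lucky* if this pull occurs and its fresh draw is favorable, meaning $+1$ for arm 1 and $\widetilde X=-1$ for arm 2. A lucky stage lowers $x$ by at least $h/8$, unless arm 2 is awaited and pays $+1$. In that exceptional case it raises $x$ by at most $2h$.

We use waiting stages with one modification. After the first stage that starts from $x\le0$, any stage starting from $x\in(0,2h]$ lasts a single round. It is lucky if arm 1 is pulled and pays $+1$, which lowers $x$ by at least $h/2$. Every stage is lucky with conditional probability at least $c$, and the attempt ends at the first unlucky stage.

From the first stage with $x\le0$ onwards, lucky stages pull arm 2 only with $\widetilde X=-1$. So $S$ never decreases, and each exceptional stage increases it by 2. There are thus at most $2B$ exceptional stages, and $\mathcal O(B)$ lucky stages reach the trap. Each lasts $e^{\mathcal O(B)}$ rounds. A failed attempt ends with $x\le B+2h$.

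**Conclusion.** By (3), $e^{x_T}\le T^{5/4}$ with probability $1-o(1)$. From time $T$, alternate Steps 2 and 3 up to $J=\lceil T^{\gamma/8}\rceil$ times, which ends before time $T^2$. Some return fails with probability $\mathcal O(T^{-\gamma/8})$. All the attempts fail with probability at most $(1-T^{-o(1)})^J=o(1)$. By Step 1, $\mathbb P(p_t\to0)\ge1-o(1)$, and we let $T\to\infty$. $\square$

## D Proof of Theorem 4

**Roadmap** We first design a cycle of payments for arms 2 and 3 in isolation (D.1). We then show that it still works when the other arms have small probability (D.2), and assemble the plan (D.3). We keep the notation $h=2\eta$.

### D.1 A cycle for the isolated pair

In the *ideal chain*, the state is $z\in\mathbb R$ and $\pi=1/(1+e^{-z})$. The arms offer rewards $\rho_2,\rho_3\in\{-1,1\}$.

- With probability $\pi$, arm 2 is pulled and $\mathrm dz=h\rho_2(1-\pi)$.
- Otherwise arm 3 is pulled and $\mathrm dz=-h\rho_3\pi$.

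Let $\bar\rho=\pi\rho_2+(1-\pi)\rho_3$, and note that $g(z)=\sqrt{\pi(1-\pi)}$. For $s=\pm1$ and $L\ge1$, *mode $(s,L)$* offers
$$(\rho_2,\rho_3)=\begin{cases}(+1,-1)&\text{if }z<0,\\(s,s)&\text{if }0\le z\le L,\\(-1,+1)&\text{if }z>L.\end{cases}$$
Outside $[0,L]$, every step moves $z$ towards this interval, by an amount between $h\min(\pi,1-\pi)$ and $h$. So from a bounded set of starting points, $z$ enters $I=[-h,L+h]$ within a bounded number of rounds, and stays there.

Write $\langle f\rangle=\frac1n\mathbb E\sum_{t\le n}f_t$ and $\delta_L=Le^{-L}$.

**Lemma 5.** *There is a constant $C$, depending only on $\eta$, such that the following holds in mode $(s,L)$ for all large $n$, uniformly over any given bounded set of starting points.*

- *(a) $\langle1-\pi\rangle\le C\delta_L$.*
- *(b) If $s=-1$, then $\langle\rho_2\rangle\le-1+C\delta_L$. If $s=+1$, then $\langle\rho_2\rangle\ge m_\eta-C\delta_L$.*
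- *(c) If $s=+1$, then $\langle g\,(\bar\rho-m_{\eta/2})\rangle\ge-C\delta_L$ and $\langle g\rangle\ge e^{-L/2}/C$.*

*Proof.* Rounds outside $I$ contribute $\mathcal O(1/n)$. Also, $\langle\mathbb E_t\mathrm df(z_t)\rangle=\mathcal O(1/n)$ for any continuous $f$, by telescoping. On $I$,
$$\mathbb E_t\,\mathrm d\big((z+h)^2\big)=\pi(1-\pi)\big(h^2+2h(z+h)(\rho_2-\rho_3)\big)\ge h^2\pi(1-\pi)-4h(L+2h)e^{-L},$$
because $\rho_2<\rho_3$ only when $z>L$. Since $\pi\ge1/(1+e^h)$ on $I$, this gives (a).

If $s=-1$, then $\rho_2=+1$ only when $1-\pi>1/2$. With (a), this gives the first part of (b).

If $s=+1$, then $\rho_3=+1$ unless $1-\pi>1/2$. Hence, for $\alpha\in\{1/2,1\}$,
$$\begin{aligned}\mathbb E_t\,\mathrm de^{\alpha z}&=e^{\alpha z}\Big(\pi\big(e^{\alpha h\rho_2(1-\pi)}-1\big)+(1-\pi)\big(e^{-\alpha h\rho_3\pi}-1\big)\Big)\\&=e^{\alpha z}(1-\pi)\Big(\alpha h(\rho_2-m_{\alpha\eta})+\mathcal O(1-\pi)\Big).\end{aligned}$$
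The prefactor $e^{\alpha z}(1-\pi)$ equals $\pi$ for $\alpha=1$, and $g$ for $\alpha=1/2$. We average, and use (a) and $|\bar\rho-\rho_2|\le2(1-\pi)$. This gives the second part of (b) and the first part of (c). Finally, $g\ge\frac12e^{-(L+h)/2}$ on $I$. $\square$

**Lemma 6** (The cycle). *There are $R$, $n_0$ and $\ell>2n_0$ with the following property. For all signs $s_2,s_3$, some payment rule of length $\ell$ satisfies, from every $|z|\le R+2h$:*

- *(i) $\mathbb E\sum_{t\le\ell}g(z_t)(\bar\rho_t-\mu_1)\ge1$.*
- *(ii) $s_k\,\mathbb E\sum_{t\le\ell}(r_t-\mu_k)\mathbb 1(A_t=k)\ge1$ for $k=2,3$.*
- *(iii) The quantity $\max(|z|,R)$ never increases. Any $n_0$ consecutive rounds of the rule bring $|z|\le R+2h$ to $|z|\le R$.*

*Proof.* Since $m_{\eta/2}>m_\eta>\mu_1$, Lemma 5(c) provides $L_0$ and $c_*>0$ such that $\langle g(\bar\rho-\mu_1)\rangle\ge c_*$ in mode $(+1,L_0)$. Let
$$\omega=\min_{k=2,3}\min(m_\eta-\mu_k,\,1+\mu_k)>0,\qquad M=\lceil4/\omega\rceil.$$
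The rule has three parts:

1. mode $(+1,L_0)$ for $n$ rounds;
2. mode $(s_2,L)$ for $Mn$ rounds;
3. mode $(s_3,L)$, with the roles of the two arms exchanged, for $Mn$ rounds.

In parts 2 and 3, $\langle g\rangle\le\sqrt{C\delta_L}$ by Lemma 5(a) and Jensen's inequality. So the left side of (i) is at least $n(c_*-CM\sqrt{\delta_L})$.

For (ii) with $k=2$, the three parts contribute at least $-2n$, $Mn(\omega-C\delta_L)$ and $-CMn\delta_L$. The total is at least $n(2-CM\delta_L)$. The case $k=3$ is symmetric.

Choose $L\ge L_0$ so that these two bounds are at least $nc_*/2$ and $n$, and set $R=L+h$. All three modes preserve $[-R,R]$ and move $z$ towards it from outside, which gives (iii) for some $n_0$. Finally, take $n$ large and $\ell=(2M+1)n$. $\square$

### D.2 Running the cycle with $K$ arms

Call the arms of $O=[K]\setminus\{2,3\}$ *outsiders*. Let $Q_t=\sum_{k\in O}p_{k,t}$ and $z_t=\theta_{2,t}-\theta_{3,t}$.

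To run a cycle, the plan sets $s_k=-1$ if the balance of arm $k$ is positive, and $s_k=+1$ otherwise. It applies the rule of Lemma 6 to a fictitious state $\hat z$. This state is reset to $z_t$ at the start of the cycle and after each outsider pull. Otherwise it follows the ideal update for the arm actually pulled.

Below, $p_k$, $Q$ and $z$ are values at the start of the cycle, $\mathrm D$ denotes the increment over the cycle, and expectations are conditional on its start.

**Lemma 7.** *There is $Q_0\in(0,1/2)$ such that a cycle started from $|z|\le R+h$ and $Q\le Q_0$ satisfies:*

- *(a) $\mathbb E[\mathrm D\theta_k]\le-\eta p_k$ and $\mathbb E|\mathrm D\theta_k|+\mathbb E[\mathrm DN_k]\le Cp_k$, for $k\in O$.*
- *(b) $s_k\mathbb E[\mathrm DS_k]\ge1/2$, for $k=2,3$.*
- *(c) Two or more outsider pulls occur with probability at most $CQ^2$. Otherwise the cycle ends with $|z|\le R+h$.*

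*Proof.* The parameters move by at most $\eta\ell$ during the cycle, so $p_{k,t}\le Cp_k$ throughout. This gives the second bound in (a) and the first claim in (c). It also shows that some outsider is pulled with probability $\mathcal O(Q)$.

By (1), on a pull of arm 2 or 3 the true update of $z_t$ differs from the ideal one by $\mathcal O(Q)$. For a given arm and reward, the ideal update is Lipschitz in $z$. Hence $z_t=\hat z_t+\mathcal O(Q)$ throughout the cycle.

Now fix an action sequence in $\{2,3\}^\ell$. Along it, $\hat z$ and the rewards are exactly those of the ideal chain. Its probability is therefore the ideal one up to $\mathcal O(Q)$. There are finitely many such sequences, so Lemma 6(ii) gives (b) for small $Q_0$.

Along the same sequences, $\theta_2+\theta_3$ and the outsiders' parameters move by $\mathcal O(Q)$. By (5), $p_{k,t}=(1+\mathcal O(Q))\,p_k\,g(\hat z_t)/g(z)$ for $k\in O$. Also $\mathbb E_tr_t=\bar\rho_t+\mathcal O(Q)$. Thus
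$$\mathbb E[\mathrm D\theta_k]=\frac{\eta p_k}{g(z)}\,\mathbb E^{\rm ideal}\sum_{t\le\ell}g(\hat z_t)(\mu_k-\bar\rho_t)+\mathcal O(Qp_k)\le-2\eta p_k+\mathcal O(Qp_k),$$
by Lemma 6(i), $\mu_k\le\mu_1$ and $g\le1/2$. This proves (a).

For the end of (c), take $Q_0$ so small that $|z_t-\hat z_t|\le h/4$. An outsider pull moves $z_t$ by at most $h/2$. We apply Lemma 6(iii) in three cases.

- With no outsider pull, the cycle ends with $|z|\le R+h/4$.
- A single pull after the first $n_0$ rounds resets $|\hat z|$ to at most $R+3h/4$. The cycle then ends with $|z|\le R+h$.
- A single earlier pull resets $|\hat z|$ to at most $R+2h$, with at least $n_0$ rounds left. The cycle then ends with $|z|\le R+h/4$. $\square$

### D.3 The plan

We use one external result [3], which extends the convergence theorem of [2] to tied means. *With bounded i.i.d. rewards and a unique best arm, for any constant learning rate and any initial parameters, SGB almost surely pulls every arm infinitely often, and the probability of the best arm tends to 1.*

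Let $\mu^\circ=(1+\mu_1)/2$, and decrease $Q_0$ so that $Q_0\le(\mu^\circ-\mu_1)/4$. Whenever arms 2 and 3 both pay at least $\mu^\circ$ on average and $Q_t\le Q_0$, (5) gives
$$\mathbb E_t\mathrm d\theta_{k,t}\le-\tfrac\eta2(\mu^\circ-\mu_1)\,p_{k,t}\qquad(k\in O).\tag{7}$$
By Lemma 2, we can fix small $\beta>0$ and $\lambda\in(0,1]$ with two properties, for every $k\in O$:

- In rounds where (7) holds, both $e^{\lambda\theta_k}$ and $e^{\lambda(\theta_k+\beta N_k)}$ are supermartingales.
- Over a cycle as in Lemma 7, $\mathbb Ee^{\lambda(\mathrm D\theta_k+\beta\mathrm DN_k)}\le1-cp_k$.

Let $V^\circ=\sum_{k\in O}e^{\lambda\theta_k}$. If $V^\circ\le1$, then $p_k\le e^{\theta_k}\le e^{\lambda\theta_k}$ for $k\in O$, and so $Q\le V^\circ$. Fix a small $v\in(0,Q_0)$, to be chosen below. The plan has three phases.

**Phase 1.** Arm 2 pays $+1$, and arm 3 pays independent $\mathrm{Rad}(\mu^\circ)$ rewards. The phase ends when $z_t>0$ and $V^\circ\le\varepsilon v/3$.

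This happens almost surely. Indeed, if these payments continued forever, the cited result would give $p_{2,t}\to1$ and $N_k\to\infty$ for all $k$. Start the supermartingale $e^{\lambda(\theta_k+\beta N_k)}$ at each deterministic time, and stop it when $Q_t>Q_0$. Since $Q_t\to0$, this shows that $\theta_k+\beta N_k$ is bounded above. Hence $\theta_k\to-\infty$ for all $k\in O$.

**Phase 2.** Arms 2 and 3 exchange their payments until $z_t\le0$. This happens almost surely by the cited result, and then $|z_t|\le h$. By Ville's inequality, $V^\circ\le v$ throughout the phase with probability at least $1-\varepsilon/3$. If this does not hold, the plan *fails*.

**Phase 3.** The plan runs cycles. Let $n_k$ count the pulls of arm $k$ in this phase, and let
$$V=\sum_{k\in O}e^{\lambda(\theta_k+\beta n_k)}\ge V^\circ.$$
The plan *fails* if a cycle contains two or more outsider pulls, or ends with $V>Q_0$. After a failure, it simply pays the current draws.

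Until failure, Lemma 7 applies to every cycle, and
$$\mathbb E[\mathrm DV]\le-c\sum_{k\in O}p_ke^{\lambda\theta_k}\le-c\sum_{k\in O}p_k^2\le-cQ^2/K.$$
Since $V$ starts at most at $v$, it exceeds $Q_0$ with probability at most $v/Q_0$. Moreover, the expected sum of $Q^2$ over all cycles is at most $Kv/c$. By Lemma 7(c), Phase 3 fails with probability $\mathcal O(v)$. We choose $v$ so that this is at most $\varepsilon/3$.

**The outsiders are rarely pulled.** Without failure, $\theta_k+\beta n_k\le0$ at the end of every cycle. Lemma 3 then gives $N_k(T)=\mathcal O(\log T)$ for all $k\in O$.

**The balances are logarithmic.** Let $k\in\{2,3\}$. A cycle changes $S_k$ by at most $2\ell$. When $|S_k|>2\ell$, Lemma 7(b) shows that $|S_k|$ decreases by at least $1/2$ in expectation. By Lemma 2, there is $\lambda'>0$ such that each cycle increases $e^{\lambda'|S_k|}$ by at most $C$ in expectation.

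Condition on the start of Phase 3, and stop at failure. Markov's inequality and Borel–Cantelli give $|S_k|=\mathcal O(\log j)$ after $j$ cycles. Each cycle pulls arm $k$ in its first round with probability bounded below. So, without failure, $j$ cycles contain at least $cj$ pulls of arm $k$ for all large $j$, and $S_k(n)=\mathcal O(\log n)$.

Finally, Lemma 4 with $\varepsilon/3$ turns the plan into a reordering with a logarithmic window. With probability at least $1-\varepsilon$, it follows the plan forever and the plan never fails. The regret bound follows from Fatou's lemma. $\square$
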